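# How much memory do truncated stochastic algorithms need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomly truncated algorithm of Chen and Zhu converges almost surely, after finitely many truncations, under the usual continuity, sign and gain conditions and a purely local bound on second moments (Lelong, 2008). It does so by counting its past truncations. We ask whether the same theorem, including the finiteness of the number of truncations, can hold for a rule that decides when to truncate from a sliding window of the past. In dimension at least two it cannot, however slowly the left end of the window tends to infinity. In dimension one it can if and only if an explicit series converges, and the rule must then be randomised. For gains $n^{-a}$, $1/2<a\le1$, and windows of length $n^\beta$, $0\le\beta<1$, the condition is $\beta>2(1-a)$. By contrast, in every dimension the theorem holds for a randomised rule that stores a single bit.

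## 1. Introduction

The procedure of Robbins and Monro (1951) looks for the zero of a function $u(x)=\mathbb E\,U(x,Z)$ through the recursion
$$X_n=X_{n-1}-\gamma_nU(X_{n-1},Z_n).$$
It may diverge when $U$ grows quickly. The classical remedy is to override some of its steps, in the hope that this will be needed only finitely often.

There are two main ways of doing so. Chen and Zhu (1986) restart the algorithm whenever it leaves a compact set, and then enlarge the set. Lelong (2008) proved that this works as soon as $\mathbb E|U(x,Z)|^2$ is locally bounded, with no relation between the sets and the growth of $U$. Versions with Markovian noise are treated by Andrieu, Moulines and Priouret (2005) and Fort et al. (2016). The second way is to use sets that expand with time, as in Andradóttir (1995), Sharia (2014) and Andrieu and Vihola (2014). It needs no record of the past, but its convergence theorems tie the size of the sets to the growth of $U$.

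One would like a scheme of the second kind with the guarantee of the first. It might combine projections, clipping, random restarts, and thresholds estimated from recent observations. In this paper we determine exactly when such a scheme exists. We allow the decision to truncate to be any measurable function of the time, of a window of recent steps and of auxiliary randomness. We only require that every step eventually leaves the window. In dimension $d\ge2$, no such rule satisfies the conclusion of Lelong's theorem under its hypotheses. In dimension one there is a sharp threshold on the length of the window. The obstruction concerns how long information is kept rather than how much is kept: with randomisation, one permanent bit is enough in every dimension.

We know of no earlier impossibility theorem for this class of rules. Recent negative results concern the gains of the untruncated algorithm (Nguyen et al., 2026) or the rates of clipped gradient methods with short memory (Peng, Tang and Jia, 2026). The two notions of memory that we compare come from sequential statistics, where Robbins (1956) kept the last few observations, and Cover (1969) and Hellman and Cover (1970) kept a finite state. Our proofs borrow two further ideas. Lemma 3 is a probabilistic analogue of the locking sequences of Blum and Blum (1975), and Lemma 2 corrects a mean by a rare event, as in Bahadur and Savage (1956).

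Section 2 defines truncation rules and their windows. The characterisation is Theorem 1 in Section 3. Section 4 proves the lower bound, and Section 5 proves the convergence of the two new rules.

## 2. General framework

Let $U:\mathbb R^d\times[0,1]\to\mathbb R^d$ be a Borel function, and let $Z,Z_1,Z_2,\dots$ be independent and uniform on $[0,1]$. We write $\nu_x$ for the law of $U(x,Z)$ and $u(x)$ for its mean. Every Borel probability kernel $\nu=(\nu_x)$ can be represented in this way. We call $U$, or $\nu$, a *problem*. The hypotheses are those of Lelong (2008).

**(A1)** The function $u$ is continuous, and there is $x^\star$ such that $u(x^\star)=0$ and $\langle u(x),x-x^\star\rangle>0$ for all $x\ne x^\star$.

**(A2)** The gains $\gamma_n$ are positive, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.

**(A3)** The function $x\mapsto\mathbb E|U(x,Z)|^2$ is locally bounded.

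A problem is *admissible* if it satisfies (A1) and (A3). We fix a starting point $X_0$ and gains satisfying (A2), which need not be monotone. We put $t_n=\gamma_1+\dots+\gamma_n$. Balls $B(b,r)$ are open, and $e_1,\dots,e_d$ is the canonical basis.

Let $\omega_1,\omega_2,\dots$ be independent uniform variables on $[0,1]$, independent of $(Z_n)$. We call them the *coins*. At time $n$, the observation and the proposed iterate are
$$Y_n=U(X_{n-1},Z_n),\qquad X_{n-\frac12}=X_{n-1}-\gamma_nY_n .$$
A *rule* is a sequence of Borel maps, not depending on the problem, which give $X_n$ as a function of the history $(X_{i-1},Y_i,\omega_i)_{i\le n}$. A *truncation* occurs at time $n$ if $X_n\ne X_{n-\frac12}$.

The rule *solves* an admissible problem if, almost surely, $X_n\to x^\star$ and there are finitely many truncations. It is *universal* if it solves every admissible problem. In these terms, Theorem 1 of Lelong (2008) states that the rule of Chen and Zhu is universal for decreasing gains.

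A *window* is a nondecreasing sequence of integers $m(n)$ with $0\le m(n)<n$ and $m(n)\to\infty$. A rule *has window $m$* if there are Borel maps $T_n$ such that, whatever the history,
$$\mathbf 1\{X_n\ne X_{n-\frac12}\}=T_n\big((X_{i-1},Y_i,\omega_i)_{m(n)<i\le n}\big).$$
Only the decision to truncate is restricted. The point to which the iterate is then sent may depend on the whole history.

A window cuts time into *blocks* $I_k=\{n_k+1,\dots,n_{k+1}\}$, where
$$n_0=0,\qquad n_{k+1}=\max\{n:m(n)\le n_k\}.$$
For $k\ge1$ and $n\in I_k$ we have $n_{k-1}<m(n)\le n_k$. We set
$$s_k=\Big(\sum_{n\in I_k}\gamma_n^2\Big)^{1/2}.$$

**Remark 1.** Projection, rejection or restart at deterministic bounds has the window $m(n)=n-1$, and so has clipping at deterministic levels. Clipping at a level computed from the most recent half of the observations has the window $m(n)=\lfloor n/2\rfloor$. The rule of Chen and Zhu instead uses the total number of past truncations.

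**Remark 2.** As in Lelong's theorem, the finiteness of the number of truncations is part of what we ask. We make no claim about the convergence of schemes that alter infinitely many steps, such as normalised gradient methods.

## 3. Memory and almost sure convergence

Our main result says which windows are sufficient.

**Theorem 1.** *Assume (A2) and let $m$ be a window. A universal rule with window $m$ exists if and only if*
$$d=1\quad\text{and}\quad\sum_k s_k<\infty .$$
*Even in that case, its decisions to truncate must use the coins.*

It follows from two more precise statements. The first shows that a rule which behaves correctly on uniformly bounded problems can be led to infinity.

**Theorem 2.** *Assume (A2). Consider a rule with window $m$ which solves every admissible problem with $|U|\le1$. Suppose that one of the following holds:*

1. *$d\ge2$;*
2. *$d=1$ and $\sum_ks_k=\infty$;*
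3. *$d=1$ and the maps $T_n$ do not depend on the coins.*

*Then for every $u$ satisfying (A1), for instance $u(x)=x$, there is an admissible problem with mean $u$ for which $\mathbb P(|X_n|\to\infty)>0$. Its laws $\nu_x$ are finite mixtures of point masses whose locations and weights are continuous in $x$.*

The second statement concerns two explicit rules. A *restart* means setting $X_n=X_0$.

**Rule W** ($d=1$). At each time $n=n_{k+1}$, restart if $\omega_n>\exp(-|X_{n-\frac12}-X_{n_k}|)$. In all other cases accept the proposal. This rule has window $m$.

**Rule B** (any $d$). For $j\ge0$ let $\mathcal S_j=\{x:j-1<|x-X_0|<j+1\}$, and let $J_0=0$.

- If $X_{n-\frac12}\in\mathcal S_{J_{n-1}}$, accept the proposal and put $J_n=J_{n-1}$.
- Otherwise *toss the coin*. If $\omega_n\le1/2$, accept the proposal and put $J_n=\lfloor|X_n-X_0|+1/2\rfloor$. If $\omega_n>1/2$, restart and put $J_n=0$.

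We always have $X_n\in\mathcal S_{J_n}$, and distinct shells whose indices have the same parity are disjoint. So, apart from the current iterate, Rule B only has to store the parity of $J_n$. It does not use the time $n$.

**Theorem 3.** *Assume (A2). Rule B is universal in every dimension. Rule W is universal if $d=1$ and $\sum_ks_k<\infty$.*

*Proof of Theorem 1.* A universal rule solves all admissible problems with $|U|\le1$, and it diverges on no admissible problem. It therefore falls under none of the three cases of Theorem 2. Conversely, if $d=1$ and $\sum_ks_k<\infty$, Rule W is universal. ∎

**Remark 3.** If $n-m(n)\le\ell$ for all $n$, each block has at most $\ell$ elements and $\sum_ks_k\ge\ell^{-1/2}\sum_n\gamma_n=\infty$. Windows of bounded length are therefore never sufficient.

Now let $\gamma_n=n^{-a}$ with $1/2<a\le1$, and $m(n)=n-\ell_n$ with $\ell_n=\lceil n^\beta\rceil$, $0\le\beta<1$. The block $I_k$ has $\ell_{n_{k+1}}$ elements, and $n_{k+1}/n_k\to1$. Thus $s_k$ is comparable to $\sum_{n\in I_k}\gamma_n/\sqrt{\ell_n}$, and the condition in dimension one is $\beta>2(1-a)$. For $\gamma_n=1/n$ and $\ell_n=\lceil(\log n)^\beta\rceil$ for large $n$, the same computation gives $\beta>2$.

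## 4. Proof of Theorem 2

Throughout this section, the rule has window $m$ and solves every admissible problem with $|U|\le1$. We show that such a rule must tolerate certain slow motions near every point. We then join these motions into a path that goes to infinity.

The *velocities* of a path $y=(y_n)$ are $v_n=(y_{n-1}-y_n)/\gamma_n$. The algorithm *follows* $y$ on $[p,q]$ if $X_p=y_p$, and $Y_n=v_n$ and $X_n=y_n$ for $p<n\le q$. For $j\ge1$ define the event
$$A_j(y)=\Big\{T_n\big((y_{i-1},v_i,\omega_i)_{m(n)<i\le n}\big)=1\text{ for some }n\in I_j\Big\}.$$
It depends only on $y$ restricted to $[n_{j-1},n_{j+1}]$ and on the coins with indices in $I_{j-1}\cup I_j$. Random paths will always be independent of the coins.

A *programme* on $[p,q]$ is a Markov chain $(y_n)_{p\le n\le q}$ with a deterministic starting point, such that the sets of possible values of $y_p,\dots,y_q$ are finite and pairwise disjoint. Its position determines the time, so its transitions can be written into a function $U$ that does not depend on time.

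**Lemma 1.** *For every $b\in\mathbb R^d$ there are $r_b,\varepsilon_b\in(0,1)$, an integer $N_b$ and a countable set $D_b\ni b$ with the following property. Call a programme on $[p,q]$ feasible at $b$ if $p\ge N_b$, $y_p\in B(b,r_b)$, it takes no value in $D_b$, and*
$$|v_n|\le1,\qquad|\bar v_n|\le\varepsilon_b,\qquad\langle\bar v_n,y_{n-1}-b\rangle\ge0,\qquad\text{where }\bar v_n=\mathbb E(v_n\mid y_{n-1}).$$
*For each such programme there are a problem $U'$, not necessarily admissible, and a realisation of $y$ as a function of $Z_1,\dots,Z_q$, such that the algorithm run on $U'$ follows $y$ on $[p,q]$ with probability at least $\frac12-\mathbb P(y\text{ leaves }B(b,r_b))$.*

If the algorithm follows $y$ on $[n_k,n_l]$, none of the events $A_j(y)$ with $k<j<l$ occurs. Hence every programme on $[n_k,n_l]$ that is feasible at $b$ satisfies
$$\mathbb P\Big(\bigcup_{k<j<l}A_j(y)\Big)\le\frac12+\mathbb P\big(y\text{ leaves }B(b,r_b)\big).\tag{1}$$

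**Lemma 2.** *Let $y$ be a programme on $[n_k,n_{k+1}]$ which is feasible at some $b$ and leaves $B(b,r_b)$ with probability at most $1/4$. Suppose that each of its trajectories is extended to an infinite sequence of distinct points tending to infinity, in such a way that $\mathbb P(\bigcup_{j>k}A_j(y))<1/4$. Then the conclusion of Theorem 2 holds.*

We will often use steps satisfying
$$|y_n-b|<|y_{n-1}-b|,\qquad|y_n-y_{n-1}|<\varepsilon_b\gamma_n.\tag{2}$$
Such steps have $|v_n|<\varepsilon_b$ and $\langle v_n,y_{n-1}-b\rangle>0$. Since the inequalities are strict, the intermediate points of a finite path satisfying (2) can be moved off any given countable set.

We first construct the path required by Lemma 2 in each of the three cases. The lemmas are proved afterwards.

### 4.1. The case $d\ge2$

A *descent towards $b$* is a deterministic sequence $(y_n)_{n\ge p}$ in $B(b,r_b)\setminus D_b$, with $p\ge N_b$, which satisfies (2). Its finite portions are feasible at $b$. By (1), $\mathbb P(\bigcup_{j>k}A_j(y))\le1/2$ whenever $n_k\ge p$. The events $A_j(y)$ with $j$ even are independent, and so are those with $j$ odd. The second Borel–Cantelli lemma gives
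$$\sum_{j>k}\mathbb P(A_j(y))<\infty\quad\text{for every descent }y.\tag{3}$$

*A chain of circles.* To each $t\ge0$ attach the open interval with centre $t$ and length $r_{te_1}$. Extract a locally finite cover of $[0,\infty)$ and keep only its maximal intervals. When these are listed from left to right, two consecutive intervals overlap and neither contains the other.

Place the intervals on the first axis. In the plane spanned by $e_1$ and $e_2$, let $\Sigma_0,\Sigma_1,\dots$ be the circles having them as diameters. The centres $b_i$ tend to infinity, and $\Sigma_i\subset B(b_i,r_{b_i})$. For $i\ge1$, the circles $\Sigma_{i-1}$ and $\Sigma_i$ meet at a point $a_i$ whose second coordinate is positive.

*Waiting paths.* For $i\ge1$ put
$$w^i_n=a_i+\lambda_i\Big(\sum_{l>n}\gamma_l^2\Big)e_2 .$$
Choose the numbers $\lambda_i>0$ successively so that these sequences are pairwise disjoint and avoid every $D_{b_l}$. Only countably many values are excluded at each stage. From some time on, $w^i$ is a descent both towards $b_{i-1}$ and towards $b_i$.

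*Bridges.* The distances from $w^i_n$ and from $w^{i+1}_n$ to $b_i$ both decrease strictly to the radius of $\Sigma_i$. Fix a large $p$. For all large $q$ we then have $|w^{i+1}_q-b_i|<|w^i_p-b_i|$.

Join $w^i_p$ to $w^{i+1}_q$ by interpolating their polar coordinates about $b_i$ linearly in $t_n$. The $n$-th step has length at most $(1+\pi)\gamma_n/(t_q-t_p)$, so (2) holds with $b=b_i$ when $q$ is large. We call this path a bridge from $w^i$ to $w^{i+1}$. Bridges from $w^{i+1}$ to $w^i$ exist for the same reason.

We can thus construct, for $i=1,2,\dots$ in turn, a single descent $z^i$ towards $b_i$ which goes back and forth between $w^i$ and $w^{i+1}$ infinitely often. We make its bridges start and end at times of the form $n_j$, with at least two blocks on a waiting path before and after each bridge. We choose their intermediate points outside $D_{b_i}$, outside all the waiting paths, and outside $z^1,\dots,z^{i-1}$.

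*The escaping path.* By (3), there are integers $k_i$ such that
$$\sum_{j\ge k_i}\Big[\mathbb P(A_j(w^i))+\mathbb P(A_j(w^{i+1}))+\mathbb P(A_j(z^i))\Big]\le2^{-i-3}.$$
Take $k\ge k_1$ so large that $w^1$ is a descent towards $b_1$ from time $n_k$ on. Let $y$ start on $w^1$ at time $n_k$. For each $i$, let it stay on $w^i$ for at least two blocks, and then pass to $w^{i+1}$ along a bridge of $z^i$ that starts after $n_{k_i}$.

The points of $y$ are distinct and tend to infinity. Consider an interval $[n_{j-1},n_{j+1}]$ with $j>k$. If it precedes the first bridge, $y$ coincides there with $w^1$. Otherwise $y$ coincides there with $z^i$ or with $w^{i+1}$, for some $i$ such that $j\ge k_i$. Hence $\sum_{j>k}\mathbb P(A_j(y))\le1/8$, and Lemma 2 applies. ∎

### 4.2. The case $d=1$ and $\sum_ks_k=\infty$

On the line a descent cannot go back and forth as above, so we use a random walk. Let the $V_n$ be independent and uniform on $[-1,1]$. Put $S_n=\sum_{i\le n}\gamma_iV_i$ and $W^{k,x}_n=x+S_n-S_{n_k}$ for $n\ge n_k$.

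*Step 1. For every $R>0$ there is $K$ such that, for all $k\ge K$ and all but countably many $x\in[-R,R]$,*
$$\mathbb P\Big(\bigcup_{j>k}A_j(W^{k,x})\Big)\le\frac34.\tag{4}$$

Cover $[-R,R]$ by finitely many intervals $B(b,r_b/2)$. Choose $K\ge1$ such that $n_K\ge N_b$ and $\sum_{n>n_K}\gamma_n^2\le r_b^2/16$ for each of their centres. Let $x\in B(b,r_b/2)\setminus D_b$, and condition on the moduli $|V_n|$.

For almost every value of the moduli, the possible positions of $W^{k,x}$ at different times are distinct and lie outside $D_b$. Its restriction to $[n_k,n_l]$ is then a programme with $\bar v_n=0$, feasible at $b$. By Kolmogorov's inequality it leaves $B(b,r_b)$ with probability at most $1/4$. Apply (1), integrate over the moduli, and let $l\to\infty$.

*Step 2. For every $R>0$, the numbers*
$$c_j(R)=\int_{-R}^R\mathbb P\big(A_j(x+S-S_{n_{j+1}})\big)\,dx$$
*have a finite sum.*

For $x\in\mathbb R$ let $B_j^x=A_j(x+S)\cap\{|x+S_{n_{j+1}}|\le R\}$. Fubini's theorem and a translation give $\int_{\mathbb R}\mathbb P(B^x_j)\,dx=c_j(R)$.

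Let $j\ge K$. The event $B_j^x$ is determined at time $n_{j+1}$, and $S_{n_{j+1}}$ has a density. The events $A_i(x+S)$ with $i\ge j+2$ depend only on the position at that time, the later increments and the later coins. So (4) gives
$$\mathbb P(B_j^x)\le4\,\mathbb P\Big(B_j^x\setminus\bigcup_{i\ge j+2}B_i^x\Big).$$
An outcome belongs to the event on the right for at most two values of $j$. It belongs to none of them unless $|x|\le R+\sup_n|S_n|$. Summing over $j$ and integrating over $x$, we obtain
$$\sum_{j\ge K}c_j(R)\le16\big(R+\mathbb E\sup_n|S_n|\big),$$
which is finite by Doob's inequality.

*Step 3. Tilting the walk.* By Step 2 there is a nondecreasing sequence $R_j\ge2$, tending to infinity, with $\sum_jc_j(R_j)<\infty$.

Let $\Delta_j=S_{n_{j+1}}-S_{n_j}$. We have $\mathbb E\Delta_j^2=s_j^2/3$ and $\mathbb E\Delta_j^4\le3(\mathbb E\Delta_j^2)^2$. Hölder's inequality yields $\mathbb E|\Delta_j|\ge s_j/3$, so that $\sum_j\mathbb E|\Delta_j|=\infty$.

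Fix $k$ and put $\theta_j=0$ for $j\le k$. For $j>k$, let $\theta_j$ be the largest number in $[0,1]$ such that
$$\mu_j:=\sum_{i\le j}\theta_i\,\mathbb E|\Delta_i|\le R_j-2 .$$
Either $\theta_j=1$ eventually, or $\mu_j=R_j-2$ infinitely often. In both cases $\mu_j\to\infty$.

Let $\mathbb Q$ be the law under which the vectors $(V_n)_{n\in I_j}$ remain independent, the $j$-th one having density $1+\theta_j\operatorname{sgn}\Delta_j\le2$ with respect to its former law. The coins are unchanged. Let $r_0$ be the radius given by Lemma 1 for $b=0$, let $\xi$ be an independent uniform point of $(-r_0/2,r_0/2)$, and put $y=W^{k,\xi}$.

Under $\mathbb Q$, the sequence $(y_{n_{j+1}}-\xi-\mu_j)_{j\ge k}$ is a centred martingale with variance at most $\sum_{n>n_k}\gamma_n^2$. Moreover $\mathbb E_{\mathbb Q}\max_{n\in I_j}|S_n-S_{n_j}|^2\le3s_j^2$, which is summable. It follows that $y_n\to+\infty$ almost surely. It also follows that $|y_{n_{j+1}}|\le R_j$ for all $j\ge k$, except on an event of probability at most $\sum_{n>n_k}\gamma_n^2$.

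The density of $\xi$ is at most $1/r_0$, and $A_j(x+S-S_{n_{j+1}})$ involves only two blocks of increments. Therefore
$$\mathbb Q\big(A_j(y),\ |y_{n_{j+1}}|\le R_j\big)\le\frac1{r_0}\int_{-R_j}^{R_j}\mathbb Q\big(A_j(x+S-S_{n_{j+1}})\big)\,dx\le\frac{4c_j(R_j)}{r_0}.$$
Consequently $\mathbb Q(\bigcup_{j>k}A_j(y))<1/4$ when $k$ is large. We also take $k$ so large that $n_k$ is at least the integer $N_b$ for $b=0$, and $s_k^2\le r_0^2/16$.

Finally, freeze $\xi$, the moduli $|V_n|$ for $n\in I_k$, and all $V_n$ with $n>n_{k+1}$. Since $\theta_k=0$, the signs in $I_k$ remain fair and independent. For almost every frozen value, each of the finitely many resulting paths consists of distinct points and tends to infinity. As in Step 1, their first block is a programme feasible at $0$, with exit probability at most $1/4$. Choose such a value for which the conditional probability of $\bigcup_{j>k}A_j(y)$ is below $1/4$. Lemma 2 applies. ∎

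### 4.3. The case $d=1$ without coins

For a deterministic path, each $A_j(y)$ is now either impossible or certain. Call a path on $[n_k,n_l]$ *clear* if none of the $A_j(y)$, $k<j<l$, occurs. After increasing $N_b$, we may assume that $\gamma_n<r_b/2$ for $n\ge N_b$.

*Claim.* Let $y$ be a strictly increasing path on $[n_k,n_l]$, with $n_k\ge N_b$ and values in $B(b,r_b/2)\setminus D_b$. If $|v_n|<\varepsilon_b$ for all $n$ and $\sum_n|v_n|\mathbf 1\{y_{n-1}>b\}\le1/8$, then $y$ is clear.

To see this, we embed $y$ in a programme. From $y_{n-1}<b$, the programme moves to $y_n$. From $y_{n-1}>b$ it does the same, except that with probability $|v_n|/(v+|v_n|)\le2|v_n|$ it uses a velocity $v\in[1/2,1]$. This makes $\bar v_n=0$. After such a deviation it takes steps satisfying (2). We choose the velocities $v$ and these later steps so that all points are distinct and outside $D_b$. The programme is feasible at $b$, stays in $B(b,r_b)$, and equals $y$ with probability at least $3/4$. The claim follows from (1).

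Say that a clear, strictly increasing path on $[n_k,n_l]$ is *parked at $b$* if $n_{l-1}\ge N_b$ and its restriction to $[n_{l-1},n_l]$ lies in $(b-r_b/2,b)\setminus D_b$ and has $|v_n|<\varepsilon_b$. An extension of this path is clear provided it satisfies the conditions of the claim from time $n_{l-1}$ on. An extension can *creep* for as long as we like: it increases strictly, avoids any given countable set, and has arbitrarily small total displacement and $\sum|v_n|$. A path parked at $b$ therefore has the following two kinds of extension.

- If $b'\ge b$ and $b'-r_{b'}/2<b$, it has an extension parked at $b'$. Move into $(b'-r_{b'}/2,b)$ and then creep.
- It has an extension parked at some $b'>b$. For a large $n$, move to a point of $(b-\varepsilon_b\gamma_n/2,b)$ at time $n-1$, and put $b'=b+\varepsilon_b\gamma_n/2$. Jump in one step to a point just below $b'$, and then creep.

Consider the set of points at which extensions of a given parked path are parked. If this set had a finite supremum, the first property would show that the supremum belongs to the set, and the second would give a contradiction. So the set is unbounded.

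Start from a single block parked at $0$, which is a programme feasible at $0$, and extend it repeatedly. We obtain a strictly increasing path tending to infinity on which no $A_j(y)$, $j>k$, occurs. Lemma 2 applies. ∎

### 4.4. Proofs of the lemmas

*Proof of Lemma 2.* Put $q=n_{k+1}$ and take $U'$ from Lemma 1. With positive probability, the algorithm follows $y$ on $[n_k,q]$ and none of the $A_j(y)$, $j>k$, occurs. This event depends only on $Z_1,\dots,Z_q$ and the coins. By Fubini's theorem we can fix values $z_1,\dots,z_q$ for which it keeps positive probability. This also fixes the path $y$.

Let $f_i=U'(\cdot,z_i)$ and feed the rule with the observations
$$Y_i=f_i(X_{i-1})\quad(i\le q),\qquad Y_i=v_i\quad(i>q).\tag{5}$$
On the event above, induction on $i$ shows that there is no truncation after time $q$, and that $X_i=y_i$ for all $i\ge q$. Thus $|X_i|\to\infty$ with positive probability. By the theorems of Lusin and Tietze, each $f_i$ agrees with a continuous function outside a set of arbitrarily small measure for the law of $X_{i-1}$. We may therefore assume that $f_1,\dots,f_q$ are continuous.

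The points $y_i$, $i\ge q$, are distinct and form a closed discrete set. So there are continuous functions $w:\mathbb R^d\to\mathbb R^d$ and $\theta:\mathbb R^d\to(0,1)$ with $w(y_{i-1})=v_i$ and $\theta(y_{i-1})=2^{-i}$ for $i>q$. Define
$$\nu_x=(1-\theta(x))\,\delta_{w(x)}+\frac{\theta(x)}{q+1}\sum_{i=0}^q\delta_{f_i(x)},\qquad f_0=\frac{q+1}{\theta}\big(u-(1-\theta)w\big)-\sum_{i=1}^qf_i .$$
This problem has mean $u$, and it satisfies (A3) by continuity. Given the coins, the run (5) is deterministic. The problem $\nu$ produces that run with conditional probability at least
$$\prod_{i\le q}\frac{\theta(X_{i-1})}{q+1}\ \prod_{i>q}(1-2^{-i})>0 .\qquad∎$$

For Lemma 1, we first find a problem that can be changed almost freely near its root without provoking late truncations. Translating the coordinates, we assume from now on that $b=0$.

**Lemma 3.** *There are an admissible problem $\nu$ with root $0$, $|U|\le1$ and $\nu_0(\{0\})=0$, an integer $N$, and $\varepsilon,\rho\in(0,1)$, such that $O=\{0<|x|<\rho\}$ has the following properties.*

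*(a) Under $\nu$, the probability that one of $X_0,\dots,X_N$ lies in $O$ is at most $1/8$.*

*(b) Let $\nu'$ be any problem bounded by $1$ which agrees with $\nu$ outside $O$ and whose mean, possibly discontinuous, satisfies*
$$|u'(x)|\le\varepsilon,\qquad\langle u'(x),x\rangle\ge0\qquad(x\in O).\tag{6}$$
*Under $\nu'$, the probability of a truncation after time $N$ is at most $1/4$.*

*Proof.* Coupling the observations step by step shows that, for two problems $\nu$ and $\nu'$, the laws of the histories up to time $n$ differ in total variation by at most
$$\sum_{i<n}\mathbb E_\nu\|\nu_{X_i}-\nu'_{X_i}\|_{\rm TV}.\tag{7}$$

Let $\mathcal P$ be the set of admissible problems with root $0$, bounded by $1$, for which $\nu_0$ is uniform on $\{\pm e_1/2\}$. It contains the problem $x/(2+2|x|)\pm e_1/2$ with a fair random sign. Give $\mathcal P$ the metric
$$\operatorname{dist}(\nu,\nu')=\min\big(1,\sup\{|x|:\nu_x\ne\nu'_x\}\big)+\sup_x|u(x)-u'(x)|,$$
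where $\sup\emptyset=0$. A Cauchy sequence is eventually constant outside each neighbourhood of $0$, and its means converge uniformly. Its pointwise limit therefore belongs to $\mathcal P$, and $\mathcal P$ is complete.

If $\operatorname{dist}(\nu,\nu')<t<1$, then (7) is at most $\sum_{i<n}\mathbb P_\nu(0<|X_i|\le t)$, which tends to $0$ with $t$. The probability of any event with a finite horizon is thus continuous on $\mathcal P$. Hence the sets
$$\mathcal P_N=\{\nu\in\mathcal P:\mathbb P_\nu(\text{a truncation occurs after time }N)\le1/4\}$$
are closed. They cover $\mathcal P$, because the rule solves every problem in $\mathcal P$. By Baire's theorem, some $\mathcal P_N$ contains a closed ball with centre $\nu$ and radius $3\varepsilon\in(0,1)$. Choose $\rho\le\varepsilon$ so small that (a) holds and $|u|\le\varepsilon$ on $O$.

Let $\nu'$ be as in (b). Fix $n>N$ and $\eta\in(0,1)$, and let $\mu$ be the sum of the laws of $X_0,\dots,X_{n-1}$ under $\nu'$. By Lusin's theorem, $u'$ has a continuous restriction to some compact $C\subset O$ with $\mu(O\setminus C)\le\eta$. Extend this restriction to a continuous function $w$ on $O$. Remove the radial component of $w$ where it is negative, and then project onto the closed ball of radius $\varepsilon$. Now $w$ is continuous, satisfies (6), and still equals $u'$ on $C$.

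Let $\chi:\mathbb R^d\to[0,1-\eta]$ be continuous, with compact support in $O$, and equal to $1-\eta$ on $C$. Put $u''=\chi w+(1-\chi)u$ and
$$\nu''_x=\begin{cases}(1-\eta)\nu'_x+\eta\nu_x,&x\in C,\\ \delta_{u''(x)},&x\in O\setminus C,\\ \nu_x,&x\notin O.\end{cases}$$
The mean of $\nu''$ is $u''$, which satisfies (A1). Thus $\nu''\in\mathcal P$ and $\operatorname{dist}(\nu,\nu'')\le\rho+2\varepsilon$, so $\nu''\in\mathcal P_N$. Apply (7) to the pair $\nu',\nu''$. Under $\nu'$, a truncation occurs in $(N,n]$ with probability at most $1/4+(n+1)\eta$. Let $\eta\to0$ and then $n\to\infty$. ∎

*Proof of Lemma 1.* Take $\nu$, $U$, $N$, $\varepsilon$, $\rho$ and $O$ from Lemma 3, and set $\varepsilon_b=\varepsilon$. We will change $U$ inside $O$ only. The changes first bring the algorithm to a finite set at a known time, and then lead it to the start of the programme.

*Entrance.* Let $\tau$ be the first time at which the algorithm run on $U$ is in $O$. Almost surely $X_n\to0$, the truncations stop, and an untruncated step from $0$ does not end at $0$. Hence $\tau<\infty$ almost surely. By (a), there are an integer $M$ and a compact $C\subset O$ such that
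$$\Gamma=\{N<\tau<M,\ X_\tau\in C\}$$
has probability at least $3/4$. Since $\gamma_n\to0$, we can enlarge $M$ so that $\gamma_M<\gamma_i$ for all $i<M$. Changing $U$ in $O$ does not affect the history up to time $\tau$.

*Capture.* Let $\kappa>0$ be such that the closed $\kappa$-neighbourhood $C'$ of $C$ lies in $O$. Choose $h>0$ with
$$h<\varepsilon\gamma_M,\qquad h<\min_{x\in C'}|x|,\qquad h\,t_M/\gamma_M<\kappa .$$
Let $g_0$ be a Borel map on $C'$ with finite range, such that $g_0(x)$ is within $h/8$ of $x-hx/(2|x|)$. For $|\zeta|<h/8$, the map $g=g_0+\zeta$ satisfies $|g(x)-x|<h$ and $0<|g(x)|<|x|$. Its range $G$ is a finite subset of $O$. On $\Gamma$ define
$$\hat X_\tau=X_\tau,\qquad\hat X_i=\hat X_{i-1}-\frac{\gamma_i}{\gamma_M}\big(\hat X_{i-1}-g(\hat X_{i-1})\big)\quad(\tau<i\le M).$$
This sequence stays in $C'$, and $\hat X_M\in G$.

We now choose $\zeta$ so that $G$ is not reached earlier. For $\tau\le i<M$, induction gives
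$$\hat X_i-\zeta=\alpha_i(X_\tau-\zeta)+\beta_i,\qquad\alpha_i=\prod_{\tau<l\le i}\Big(1-\frac{\gamma_l}{\gamma_M}\Big)\ne0,$$
where $\beta_i$ belongs to a finite set that does not depend on $\zeta$. For each outcome in $\Gamma$, the relation $\hat X_i-\zeta\in g_0(C')$ can therefore hold for only finitely many $\zeta$. By Fubini's theorem we can fix $\zeta$ such that, almost surely on $\Gamma$, $\hat X_i\notin G$ for $\tau\le i<M$.

Let $D_b$ consist of $0$, the points of $G$, and all points $x$ such that $\mathbb P(\Gamma,\ \tau\le i,\ \hat X_i=x)>0$ for some $i<M$. This set is countable.

*Transport.* Choose successively $M'$, $r_b\in(0,1)$ and $N_b$ such that
$$\varepsilon(t_{M'-1}-t_M)>\rho,\qquad3r_b<\min_{x\in G}|x|,\qquad5r_b<\varepsilon\gamma_{M'},\qquad\varepsilon(t_{N_b}-t_{M'})>r_b .$$
Let $y$ be a feasible programme on $[p,q]$. Each $x\in G$, at time $M$, can be joined to $y_p$, at time $p$, by a path satisfying (2). Indeed, move radially to $3r_bx/|x|$ by time $M'-1$, jump to $2y_p$ at time $M'$, and move radially to $y_p$. Perturb the intermediate points of these finitely many paths so that they are all distinct, lie outside $D_b$, and are not values of the programme. We call the resulting paths the *routes*.

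Define $U'$ as follows.

- If $x\in B(0,r_b)$ is a possible value of $y_{n-1}$, with $p<n\le q$, let $U'(x,Z)$ have the law of $v_n$ given $y_{n-1}=x$.
- At a point of a route other than $y_p$, let $U'$ be the velocity of the next step of that route.
- At the remaining points of $C'$, let $U'(x,\cdot)=(x-g(x))/\gamma_M$.
- Everywhere else, let $U'=U$.

The first two prescriptions concern disjoint finite sets. We realise $y$ by drawing its $n$-th step from $Z_n$, with $v_n=U'(y_{n-1},Z_n)$ whenever $y_{n-1}\in B(0,r_b)$.

The problem $U'$ satisfies the hypotheses of (b). So, with probability at least $1/2$, the event $\Gamma$ occurs and there is no truncation after time $N$. Almost surely on $\Gamma$, the points $\hat X_i$ with $i<M$ avoid the two finite sets above, by the choice of $\zeta$ and $D_b$. In the absence of truncations, the algorithm therefore coincides with $\hat X$ from time $\tau$ to time $M$. It then takes a route to $y_p$, and it follows $y$ for as long as $y$ stays in $B(0,r_b)$. ∎

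## 5. Proof of Theorem 3

Fix an admissible problem. We use a stability estimate of a standard kind; compare Lelong (2008, Lemma 1) and Andrieu, Moulines and Priouret (2005, Theorem 2.2). Its proof closes the section.

**Lemma 4.** *Let $R\ge1$ and $0<\rho\le1$. There are $\eta\in(0,1/8]$ and $L<\infty$ with the following property. Let $|x_p-x^\star|\le R$ and $x_n=x_{n-1}-\gamma_n(u(x_{n-1})+\xi_n)$ for $n>p$. Put*
$$M_n=\sum_{i=p+1}^n\gamma_i\xi_i\,\mathbf 1\{|x_{i-1}-x^\star|\le R+1\}.$$
*Suppose that $\gamma_n\le\eta$ and $|M_n|\le\eta$ for all $n>p$. Then $|x_n-x^\star|\le R+1$ for all $n\ge p$, and $|x_n-x^\star|\le\rho$ whenever $t_n-t_p\ge L$.*

*Proof of Theorem 3.* By (A2) and (A3), the series $\sum_n\gamma_n(Y_n-u(X_{n-1}))\mathbf 1\{|X_{n-1}-x^\star|\le R+1\}$ is a martingale bounded in $L^2$. It therefore converges almost surely, for every integer $R$. Applying Lemma 4 from a late time, with $\rho$ arbitrarily small, we obtain that almost surely
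$$\text{finitely many truncations and }\liminf_n|X_n|<\infty\quad\Longrightarrow\quad X_n\to x^\star.\tag{8}$$

After a restart at time $p$, and until the next restart, the algorithm coincides with the free run
$$x_p=X_0,\qquad x_n=x_{n-1}-\gamma_nU(x_{n-1},Z_n).$$
This run is independent of the history up to time $p$ and of the coins. Take $R=1+|X_0-x^\star|$ and $\rho=1/5$, and let $\bar u$ be the maximum of $|u|$ on $\{|x-x^\star|\le R+1\}$. Let $E_p$ be the event that the free run satisfies the hypotheses of Lemma 4. Doob's inequality gives $\mathbb P(E_p)\to1$ as $p\to\infty$.

For each rule we show that a late restart is the last one with conditional probability at least some constant $c>0$. This implies that there are finitely many restarts almost surely.

*Rule B.* Just after a toss at time $i$, the ball $B(X_i,1/2)$ is contained in $\mathcal S_{J_i}$. Consider the tosses that would be made along the free run if none of them caused a restart. If $i<i'$ are consecutive toss times, counting $p$ as one of them, then on $E_p$
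$$\tfrac12\le|x_{i'}-x_i|\le\bar u\,(t_{i'}-t_i)+2\eta .$$
Hence $t_{i'}-t_i\ge1/(4\bar u)$, and there are at most $4\bar uL$ tosses at times $n>p$ with $t_n-t_p<L$. Afterwards the run stays in a set of diameter $2/5$, so there is at most one more toss.

For large $p$, the restart is therefore the last one with probability at least $2^{-4\bar uL-2}$. So the restarts are finite in number. Each toss causes a restart with conditional probability $1/2$, so the tosses are finite in number as well. The iterates eventually remain in one shell, and (8) gives convergence.

*Rule W.* Translate the coordinates so that $x^\star=0$, and let $p=n_k$. For $j\ge k$ put
$$\Omega_j=2\max_{n\in I_j}|M_n-M_{n_j}|+\bar u\,s_j .$$
Doob's inequality gives $\mathbb E\Omega_j\le Cs_j$, with $C$ independent of $j$ and $k$. Since $\sum_js_j<\infty$, the event $E_p\cap\{\sum_{j\ge k}\Omega_j\le1\}$ has probability at least $1/2$ for large $k$.

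On this event, the positive parts of the iterates satisfy
$$x^+_{n_{j+1}}\le x^+_{n_j}+\Omega_j .$$
Indeed, let $i$ be the last time in $[n_j,n_{j+1})$ at which $x_i\le0$, or $i=n_j$ if there is none. Then $x_i\le x^+_{n_j}$, and $u(x_l)>0$ for $i<l<n_{j+1}$. Hence $x_{n_{j+1}}\le x_i+\gamma_{i+1}\bar u+|M_{n_{j+1}}-M_i|$, and $\gamma_{i+1}\le s_j$. The negative parts satisfy the same inequality by symmetry.

The total variation of a nonnegative sequence is at most its first term plus twice the sum of its upward increments. Therefore
$$\sum_{j\ge k}|x_{n_{j+1}}-x_{n_j}|\le|X_0|+4 .$$
The probability of no further restart is
$$\mathbb E\exp\Big(-\sum_{j\ge k}|x_{n_{j+1}}-x_{n_j}|\Big)\ge\tfrac12e^{-|X_0|-4}.$$
So the restarts are finite in number. By Lévy's conditional Borel–Cantelli lemma,
$$\sum_k\Big(1-\exp\big(-|X_{n_{k+1}-\frac12}-X_{n_k}|\big)\Big)<\infty\quad\text{almost surely}.$$
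The sequence $(X_{n_k})$ thus has finite variation and is bounded. We conclude again by (8). ∎

*Proof of Lemma 4.* Assume $x^\star=0$. Let $\bar u=\max_{|x|\le R+1}|u(x)|$ and
$$c=\min\{\langle u(x),x\rangle:\rho/4\le|x|\le R+1\}>0 .$$
Choose $\eta$ with $\eta(1+\bar u)\le\rho/8$ and $\eta(2\bar u+\bar u^2)\le c$. We show by induction that $x'_n=x_n+M_n$ satisfies
$$|x'_n|^2\le\max\big(\rho^2/4,\ R^2-c\,(t_n-t_p)\big).$$
This holds for $n=p$. If it holds at time $n-1$, then $|x_{n-1}|\le R+1$, and so $x'_n=x'_{n-1}-\gamma_nu(x_{n-1})$. When $|x_{n-1}|<\rho/4$, we get $|x'_n|\le\rho/4+\eta+\eta\bar u\le\rho/2$. Otherwise
$$|x'_n|^2\le|x'_{n-1}|^2-2\gamma_n(c-\eta\bar u)+\gamma_n\eta\bar u^2\le|x'_{n-1}|^2-c\gamma_n .$$
This completes the induction. Since $|x_n-x'_n|\le\eta$, the lemma holds with $L=R^2/c$. ∎

## References

S. Andradóttir (1995). A stochastic approximation algorithm with varying bounds. *Oper. Res.* 43, 1037–1048.

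C. Andrieu, É. Moulines and P. Priouret (2005). Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.* 44, 283–312.

C. Andrieu and M. Vihola (2014). Markovian stochastic approximation with expanding projections. *Bernoulli* 20, 545–585.

R. R. Bahadur and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

L. Blum and M. Blum (1975). Toward a mathematical theory of inductive inference. *Information and Control* 28, 125–155.

H.-F. Chen and Y.-M. Zhu (1986). Stochastic approximation procedures with randomly varying truncations. *Sci. Sinica Ser. A* 29, 914–926.

T. M. Cover (1969). Hypothesis testing with finite statistics. *Ann. Math. Statist.* 40, 828–835.

G. Fort, É. Moulines, A. Schreck and M. Vihola (2016). Convergence of Markovian stochastic approximation with discontinuous dynamics. *SIAM J. Control Optim.* 54; arXiv:1403.6803.

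M. E. Hellman and T. M. Cover (1970). Learning with finite memory. *Ann. Math. Statist.* 41, 765–782.

J. Lelong (2008). Almost sure convergence of randomly truncated stochastic algorithms under verifiable conditions. *Statist. Probab. Lett.* 78; arXiv:0706.0841.

H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen and S. T. Maguluri (2026). Almost sure convergence of stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

Y. Peng, Z. Tang and W. Jia (2026). The cost of an unknown horizon for the last iterate of clipped SGD under heavy-tailed noise. arXiv:2610.33381.

H. Robbins (1956). A sequential decision problem with a finite memory. *Proc. Natl. Acad. Sci. USA* 42, 920–923.

H. Robbins and S. Monro (1951). A stochastic approximation method. *Ann. Math. Statist.* 22, 400–407.

T. Sharia (2014). Truncated stochastic approximation with moving bounds: convergence. *Stat. Inference Stoch. Process.* 17, 163–179.
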